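\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proofi}{\par\noindent{\bf Proof: }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\on}[1]{_{[#1]}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sc}{\overline{S}}

\begin{document}
\title{{\it HiLasso} Recovery: A Short Proof from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Hierarchical Lasso (HiLasso)} encodes a signal by minimizing a convex combination of the $\ell_1$ norm and the Group Lasso norm. The main theorem of Sprechmann, Ram\'irez, Sapiro and Eldar gives three conditions under which it returns the true code. We prove this theorem by applying one two-line estimate twice, first to the groups and then to the single atoms, and adding the results. The simplification comes from comparing the two norms on the support of the true code, rather than on the support of a competing one. It also gives a stronger theorem: two of the three conditions merge into one weaker condition, and the group size is replaced by the in-group sparsity. A short derivation of coherence bounds and examples that attain the new threshold complete the paper.
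\end{abstract}

\section{Introduction and Motivation}

Many signals are mixtures of a few sources, each described by a few atoms of its own sub-dictionary. Their codes are sparse at two levels: few groups of atoms are used, and few atoms in each of those groups. HiLasso \cite{SRSE}, also known as the sparse group Lasso \cite{FHT}, seeks such codes by combining the Lasso penalty \cite{Tib} with the Group Lasso penalty \cite{YL}. Its noiseless recovery guarantee \cite[Theorem~1]{SRSE} says that a margin in the group recovery condition can pay for a violation of the $\ell_1$ recovery condition.

The proof in \cite{SRSE} is organized around a competing code. The active groups of that code are split into those shared with the true code and the remaining ones. The group penalty is bounded using an extension of a lemma from \cite{EKB} and a case-by-case evaluation of a block norm on the shared groups. The $\ell_1$ penalty is bounded separately. Recombining the pieces gives a requirement that depends on the competitor, and a last step removes this dependence at the cost of the square root of the group size.

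In this work we measure the changes of both penalties against one vector: the restriction of the error to the true support. The support of the competitor then plays no role, and there is no block norm to evaluate. For the $\ell_1$ term, unused atoms need not be sorted by whether their group is active, so both penalties are covered by the same estimate. Moreover, the vector on which they are compared is sparse inside each group, which improves the constant. The proof uses only the triangle and Cauchy--Schwarz inequalities.

Section~\ref{sec:model} sets up the problem and reviews related work. Section~\ref{sec:proof} contains the complete proof of the main theorem. The remaining material is supplementary: coherence bounds in Section~\ref{sec:coh}, extremal examples in Section~\ref{sec:ex}, and closing comments in Section~\ref{sec:disc}.

\section{Hierarchical Sparse Coding}
\label{sec:model}

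\subsection{Background: Group Norms and HiLasso}

Let $\m D=[\m d_1\ldots\m d_p]\in\mathbb{R}^{m\times p}$ be a dictionary. We write $\m D\on{E}$ for its columns with indices in $E$. Subvectors and submatrices keep their original indices. Thus $\m v\on{E}$ consists of those entries of $\m v$ whose indices lie in $E$, and $\m W\on{E,F}$ of those entries of $\m W$ with row index in $E$ and column index in $F$. For a partition $\cP$ of $\{1,\ldots,p\}$, set
\[
\psi_\cP(\m v):=\sum_{E\in\cP}\norm{\m v\on{E}}_2,\qquad
\rho_\cP(\m W):=\max_{F\in\cP}\sum_{E\in\cP}\rho(\m W\on{E,F}),
\]
where $\rho$ is the spectral norm and empty blocks count as zero. When $\cP$ consists of singletons, these are $\norm{\m v}_1$ and $\norm{\m W}_{1,1}$, the largest $\ell_1$ norm of a column of $\m W$.

Fix a partition $\cG=\{G_1,\ldots,G_q\}$ into groups of size $g$, and a weight $\lambda\in[0,1]$. Given $\m x$, the noiseless HiLasso program is
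\begin{equation}\label{eq:hilasso}
\min_{\m z\in\mathbb{R}^p}\ J(\m z):=\lambda\psi_\cG(\m z)+(1-\lambda)\norm{\m z}_1
\quad\text{s.t.}\quad \m D\m z=\m x .
\end{equation}
We say that it \emph{recovers} $\m a$ if $\m a$ is its only minimizer when $\m x=\m D\m a$.

\subsection{Relationship to Recent Literature}

The hypotheses of \cite[Theorem~1]{SRSE} descend from Tropp's exact recovery condition \cite{Tropp} and its block version by Eldar, Kuppinger and B\"olcskei \cite{EKB}. The idea of using a different left inverse for each penalty is due to \cite{SRSE}, and we keep it.

Testing optimality along the null space of $\m D$ is classical; see \cite{GN} for the $\ell_1$ norm, \cite{SPH} for group norms, and \cite{JKN} for a framework covering both. It is also known that Tropp's condition implies the null space property \cite[Ch.~5]{FR}. Lemma~\ref{lem} below is a quantitative block form of that implication, and its first step is the inequality of \cite[Lemma~3]{EKB}, which we derive in place.

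For the combined penalty, the closest argument is that of Ahsen, Challapalli and Vidyasagar \cite{ACV}, who also bound the increments of the two terms and add them. They assume a restricted isometry property and a small group weight, so that the $\ell_1$ term does the work. Cai, Zhang and Zhou \cite{CZZ} treat random dictionaries by dual certificates. Neither paper works under the hypotheses of \cite[Theorem~1]{SRSE}, and we know of no earlier proof of that theorem besides the original. Our contribution is to combine the two null space estimates on the true support, which yields both the short proof and the stronger statement.

\section{Theoretical Guarantees}

Throughout, $\m a$ vanishes outside $S=S_1\cup\dots\cup S_k$, where $S_r\subseteq G_r$ and $|S_r|=s$ after relabeling the groups. Entries of $\m a$ in $S$ are allowed to be zero. The complement $\Sc$ of $S$ consists of the inactive groups, $N:=G_{k+1}\cup\dots\cup G_q$, and the set $T$ of unused indices in the active groups. In \cite{SRSE}, the sets $S,T,N$ are called $S_0,T_0,\overline{G_0}$.

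We keep the standing assumption of \cite{SRSE} that the columns of $\m D\on{S\cup T}$ are linearly independent. Let $\m P$ be the orthogonal projector onto the range of $\m D\on{T}$, and let $\m C:=(\m I-\m P)\m D$. Both $\m D\on{S}$ and $\m C\on{S}$ then have full column rank, and the two left inverses of \cite{SRSE} are
\[
\m H:=(\m D\on{S}\tp\m D\on{S})^{-1}\m D\on{S}\tp,\qquad
\m Q:=(\m C\on{S}\tp\m C\on{S})^{-1}\m C\on{S}\tp .
\]
Since $\m C\tp\m D=\m C\tp\m C$ and $\m C\on{T}=\m 0$, they satisfy $\m H\m D\on{S}=\m Q\m D\on{S}=\m I$ and $\m Q\m D\on{T}=\m 0$.

\subsection{Recovery Proof}
\label{sec:proof}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem~1]{SRSE}}]\label{thm:orig}
Program \eqref{eq:hilasso} recovers $\m a$ if
\begin{equation}\label{eq:old}
\rho_\cG(\m Q\m D\on{N})<\alpha,\qquad
\norm{\m H\m D\on{N}}_{1,1}<\gamma,\qquad
\norm{\m H\m D\on{T}}_{1,1}<1
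\end{equation}
for some $\alpha\le1$ and $\gamma\le 1+\dfrac{\lambda(1-\alpha)}{\sqrt g\,(1-\lambda)}$. For $\lambda=1$ there is no restriction on $\gamma$.
\end{theorem}

It is easier to prove more.

\begin{theorem}\label{thm:new}
Program \eqref{eq:hilasso} recovers $\m a$ if
\begin{equation}\label{eq:new}
\rho_\cG(\m Q\m D\on{N})<\alpha,\qquad
\norm{\m H\m D\on{\Sc}}_{1,1}<\gamma
\end{equation}
for some $0<\alpha\le1\le\gamma$ such that
\begin{equation}\label{eq:trade}
(1-\lambda)\sqrt s\,(1-1/\gamma)\le\lambda\,(1/\alpha-1).
\end{equation}
\end{theorem}

Theorem~\ref{thm:orig} is a special case. Its first condition forces $\alpha>0$, and its hypotheses remain true when $\gamma$ is replaced by $\max\{\gamma,1\}$. After this replacement, \eqref{eq:old} gives \eqref{eq:new}, and
\begin{equation}\label{eq:reduce}
(1-\lambda)\sqrt s\,(1-1/\gamma)\le(1-\lambda)\sqrt g\,(\gamma-1)\le\lambda(1-\alpha)\le\lambda(1/\alpha-1).
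\end{equation}

The two sides of \eqref{eq:trade} bound the rate at which the $\ell_1$ term can fall and the rate at which the group term must rise as we move away from $\m a$. Both rates come from one estimate.

\begin{lemma}\label{lem}
Let $R\subseteq\Sc$ be a union of blocks of a partition $\cP$. Suppose that $\m h\in\mathbb{R}^p$ satisfies $\m h\on{R}\ne\m 0$ and $-\m h\on{S}=\m W\m h\on{R}$, where $\rho_\cP(\m W)<\tau$. Then
\[
\psi_\cP(\m a+\m h)-\psi_\cP(\m a)>(1/\tau-1)\,\psi_\cP(\m h\on{S}).
\]
\end{lemma}
\begin{proofi}
By the triangle inequality,
\[
\psi_\cP(\m h\on{S})\le\sum_{F\in\cP,\,F\subseteq R}\ \sum_{E\in\cP}\rho(\m W\on{E,F})\,\norm{\m h\on{F}}_2<\tau\,\psi_\cP(\m h\on{R}).
\]
No block meets both $S$ and $R$, so discarding the entries outside $S\cup R$ gives
\[
\psi_\cP(\m a+\m h)\ge\psi_\cP(\m a\on{S}+\m h\on{S})+\psi_\cP(\m h\on{R})
>\psi_\cP(\m a)-\psi_\cP(\m h\on{S})+\psi_\cP(\m h\on{S})/\tau,
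\]
as claimed.
\end{proofi}

We turn to Theorem~\ref{thm:new}.

\begin{proofi}
Any other feasible point is $\m a+\m h$ with $\m D\m h=\m 0$ and $\m h\neq\m 0$. The columns of $\m D\on{S\cup T}$ are independent, so $\m h\on{N}\ne\m 0$. Multiplying $\m D\m h=\m 0$ by $\m Q$ and by $\m H$ gives
\[
-\m h\on{S}=\m Q\m D\on{N}\,\m h\on{N}=\m H\m D\on{\Sc}\,\m h\on{\Sc}.
\]
Apply Lemma~\ref{lem} to the groups with $(R,\tau)=(N,\alpha)$, and to the singletons with $(R,\tau)=(\Sc,\gamma)$. Adding the two strict inequalities with weights $\lambda$ and $1-\lambda$, we get
\[
J(\m a+\m h)-J(\m a)>\lambda(1/\alpha-1)\,\psi_\cG(\m h\on{S})-(1-\lambda)(1-1/\gamma)\,\norm{\m h\on{S}}_1 .
\]
Cauchy--Schwarz on each $S_r$ gives $\norm{\m h\on{S}}_1\le\sqrt s\,\psi_\cG(\m h\on{S})$, so the right-hand side is nonnegative by \eqref{eq:trade}.
\end{proofi}

Both theorems are now proved, for every $\lambda\in[0,1]$.

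\subsection{Coherence Bounds}
\label{sec:coh}

In \cite{SRSE} the main theorem is followed by conditions that involve only the dictionary. These too can be obtained from one estimate used twice, with no Neumann series.

Assume in this subsection that the atoms have unit norm. Let $\nu$ and $\chi$ be the largest values of $|\m d_i\tp\m d_j|$, $i\neq j$, within a group and across groups respectively (with $\nu=0$ if $g=1$). Write $\m c_i$ for the columns of $\m C$. Let $\zeta,\nu_P,\mu_P^{ss},\mu_P^{s}\geq 0$ be such that, for every choice of the active groups and of $S$,
\begin{align*}
\norm{\m c_i}_2^{-1}&\le\zeta\quad(i\in S), &
|\m c_i\tp\m c_j|&\le\nu_P\norm{\m c_i}_2\norm{\m c_j}_2\quad(i\ne j\text{ in one }S_r),\\
\rho(\m C\on{S_r}\tp\m C\on{S_t})&\le g\mu_P^{ss}\quad(r\ne t), &
\rho(\m C\on{S_r}\tp\m C\on{G_t})&\le g\mu_P^{s}\quad(r\le k<t).
\end{align*}
Put $\delta_P:=(s-1)\nu_P+(k-1)g\mu_P^{ss}\zeta^2$ and $\delta:=(s-1)\nu+(k-1)s\chi$.

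\begin{theorem}\label{thm:coh}
Condition \eqref{eq:new} holds for every $S$ if $\delta_P<1$, $\delta<1$ and
\begin{equation}\label{eq:coh}
\frac{\zeta^2kg\mu_P^s}{1-\delta_P}<\alpha,\qquad
\frac{ks\max\{\nu,\chi\}}{1-\delta}<\gamma .
\end{equation}
\end{theorem}

\begin{proofi}
The function $\rho_\cP$ is subadditive. It is submultiplicative as well, as one sees by summing $\rho((\m U\m V)\on{E,F})\le\sum_{K\in\cP}\rho(\m U\on{E,K})\rho(\m V\on{K,F})$ over $E$. If $\m Z\m W=\m B$, then $\m W=\m B+(\m I-\m Z)\m W$, and therefore
\begin{equation}\label{eq:absorb}
\bigl(1-\rho_\cP(\m I-\m Z)\bigr)\,\rho_\cP(\m W)\le\rho_\cP(\m B).
\end{equation}

For the singletons, take $\m Z=\m D\on{S}\tp\m D\on{S}$, $\m W=\m H\m D\on{\Sc}$ and $\m B=\m D\on{S}\tp\m D\on{\Sc}$. Summing along columns gives $\norm{\m I-\m Z}_{1,1}\le\delta$ and $\norm{\m B}_{1,1}\le ks\max\{\nu,\chi\}$. Now \eqref{eq:absorb} yields the second half of \eqref{eq:new}.

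For the groups, let $\Lambda=\mathrm{diag}(\norm{\m c_i}_2^{-1})_{i\in S}$, and take $\m Z=\Lambda\m C\on{S}\tp\m C\on{S}\Lambda$, $\m W=\Lambda^{-1}\m Q\m D\on{N}$ and $\m B=\Lambda\m C\on{S}\tp\m C\on{N}$. Each diagonal block of $\m I-\m Z$ is symmetric with absolute row sums at most $(s-1)\nu_P$, so this number bounds its spectral norm. Each other block has spectral norm at most $\zeta^2g\mu_P^{ss}$. Hence $\rho_\cG(\m I-\m Z)\le\delta_P$, while $\rho_\cG(\m B)\le\zeta kg\mu_P^s$. Since $\rho_\cG(\m Q\m D\on{N})\le\zeta\rho_\cG(\m W)$, \eqref{eq:absorb} yields the first half of \eqref{eq:new}.
\end{proofi}

In place of the second inequality in \eqref{eq:coh}, \cite[Theorem~2]{SRSE} asks for $ks\chi/(1-\delta)<\gamma$ and $ks\nu/(1-\delta)<1$. These imply ours with $\max\{\gamma,1\}$ in place of $\gamma$, so recovery follows from \eqref{eq:reduce} and Theorem~\ref{thm:new}. This route bypasses the third condition in \eqref{eq:old}. Its derivation in \cite{SRSE} bounds all correlations between $S$ and $T$ by $\nu$, although the two atoms may lie in different groups.

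The first inequality in \eqref{eq:coh} is an amended form of the one printed in \cite[Theorem~2]{SRSE}, and we claim only this form. The term containing $\mu_P^{ss}$ is subtracted in the denominator, as the derivation there also requires, and the inequality is strict. In addition, $\nu_P$ is defined with absolute values, and $\zeta$ and $\nu_P$ involve only indices in $S$, because $\m c_i=\m 0$ for $i\in T$.

\section{Examples}
\label{sec:ex}

We now show that the trade-off \eqref{eq:trade} cannot be relaxed when $s<g$ and $\gamma\le\alpha\sqrt s$.

\begin{proposition}
Let $s<g$ and $0<\alpha\le1\le\gamma\le\alpha\sqrt s$, and suppose that $\lambda\in[0,1]$ violates \eqref{eq:trade}. Then there are $\m D$ and $\m a$, with $q=2$, $k=1$ and independent atoms in each group, such that \eqref{eq:new} holds and $\m a$ is not a minimizer of \eqref{eq:hilasso}.
\end{proposition}
\begin{proofi}
Multiply $\alpha$ and $\gamma$ by a common factor slightly below $1$, obtaining $\alpha_0$ and $\gamma_0$ that still violate \eqref{eq:trade}. Let $b=\alpha_0\sqrt s/\gamma_0-1\ge0$. Take $G_1=\{1,\ldots,g\}$, $G_2=\{g+1,\ldots,2g\}$, $S=\{1,\ldots,s\}$ and $\m a=\m e_1+\dots+\m e_s$, where the $\m e_j$ form the standard basis of $\mathbb{R}^{2g}$. Fix $\beta>0$ and set $\m d_j=\m e_j$, except for
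\[
\m d_g=\frac{\gamma_0}{s}\,\m a+\beta\m e_g,\qquad
\m d_{g+1}=\frac{\gamma_0}{s}\,\m a-b\beta\m e_g .
\]
The atoms of each group are independent. The matrix $\m H$ extracts the first $s$ coordinates, so $\norm{\m H\m D\on{\Sc}}_{1,1}=\gamma_0$. The relation $b\m d_g+\m d_{g+1}=(\alpha_0/\sqrt s)\m a$ gives $\norm{\m Q\m d_{g+1}}_2=\alpha_0$. The other atoms of $G_2$ are orthogonal to those of $G_1$, so $\m Q$ annihilates them and $\rho_\cG(\m Q\m D\on{N})=\alpha_0$. Thus \eqref{eq:new} holds.

By the same relation, $\m h=-(\alpha_0/\sqrt s)\m a+b\m e_g+\m e_{g+1}$ satisfies $\m D\m h=\m 0$. As $\epsilon\downarrow0$,
\begin{align*}
J(\m a+\epsilon\m h)-J(\m a)
&=\epsilon\bigl[\lambda(1-\alpha_0)+(1-\lambda)(1+b-\alpha_0\sqrt s)\bigr]+O(\epsilon^2)\\
&=\epsilon\alpha_0\bigl[\lambda(1/\alpha_0-1)-(1-\lambda)\sqrt s\,(1-1/\gamma_0)\bigr]+O(\epsilon^2),
\end{align*}
which is negative for small $\epsilon$.
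\end{proofi}

For a concrete instance, use this construction with $s=16$, $g=17$, $\alpha_0=3/4$, $\gamma_0=3/2$ and $\beta=\sqrt{55}/8$. Then $b=1$ and all atoms have unit norm. Theorem~\ref{thm:orig} applies for no $\lambda$, since $\norm{\m H\m D\on{T}}_{1,1}=3/2$. Theorem~\ref{thm:new} gives recovery for every $\lambda>4/5$, and the computation above shows failure for every $\lambda<4/5$.

\section{Discussion}
\label{sec:disc}

The HiLasso recovery theorem reduces to one null space estimate, used at each level of the hierarchy, and one comparison of norms on the true support. Making the comparison there removes the separate hypothesis on the unused atoms of the active groups and replaces $\sqrt g$ by $\sqrt s$.

The proof also shows the limits of conditions of this type. By Lemma~\ref{lem}, the inequality $\rho_\cG(\m Q\m D\on{N})<1$ alone implies that Group Lasso recovers $\m a$. Hence neither Theorem~\ref{thm:orig} nor Theorem~\ref{thm:new} can certify a case in which HiLasso succeeds and Group Lasso fails. An advantage over both pure penalties calls for other hypotheses, such as those used for random dictionaries in \cite{CZZ}.

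\end{document}
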